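\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{A sharp large deviations analysis of the temperature assignment diagnostic for reversible parallel tempering and infinite swapping algorithms}
\author{Claude}
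\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In parallel tempering all assignments of temperatures to particles are used equally often in the long run. Doll, Dupuis and Nyquist showed, for infinite swapping with two temperatures on a finite state space, that a fixed departure from this rule makes it unlikely that the empirical measure is close to its target. We prove a quantitative version for any number of temperatures, which also covers parallel tempering at every positive swap rate. The underlying continuous time dynamics may live on a Polish space. They must be reversible, have a spectral gap and satisfy mild regularity conditions, and the initial law must have a square integrable density. Given a departure of at least $a$ at time $T$, measured for instance in total variation, one of finitely many fixed observables is in error by more than $ca^{2}$, except with probability $Ce^{-ca^{4}T}$. The constants do not depend on $T$ or $a$, provided that for parallel tempering $a$ is kept away from finitely many positive levels. Both powers of $a$ are optimal. In particular, a small departure signals an error beyond the usual Monte Carlo scale exactly when it is of larger order than $T^{-1/4}$.
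\end{abstract}

\section{Introduction}

In \cite{DDN} Doll, Dupuis and Nyquist used large deviations to justify a convergence diagnostic proposed in \cite{DPFLD,DD}. The diagnostic applies to parallel tempering (PT), and to the infinite swapping (INS) and partial infinite swapping (PINS) algorithms of \cite{DLPD}. One records the fractions of time $\rho_{T}$ for which the various assignments of temperatures to particles are in use, and compares them with their limit, the uniform distribution $w^{\ast}$. Let $\eta_{T}$ be the approximation of the target $\mu$ that the algorithm produces. The main result of \cite{DDN}, Proposition 5.1 there, states that for each $a>0$ there is $\epsilon>0$ with
\begin{equation}
P\left(  |\eta_{T}-\mu|<\epsilon\ \big|\ |\rho_{T}-w^{\ast}|\geq a\right)\rightarrow0\quad\text{as }T\rightarrow\infty. \label{eq:DDN}
\end{equation}
It is proved for INS with two temperatures and reversible dynamics on a finite set, and an extension to more temperatures is outlined. The decay is exponential, but the argument is by contradiction and does not say how $\epsilon$ or the rate depends on $a$. The joint process of positions and assignments has been studied further since then. Its large deviations are considered in \cite{LV}, and its symmetries and fast exchange limit for general dynamics in \cite{DM}. We know of no later work that strengthens \eqref{eq:DDN}.

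Our first result, Theorem \ref{thm:main}, replaces \eqref{eq:DDN} by the bound
\begin{equation}
P\Big(  \max_{f\in\cF}|\langle f,\eta_{T}-\mu\rangle|\leq ca^{2}\ \Big|\ d(\rho_{T})\geq a\Big)  \leq Ce^{-ca^{4}T}. \label{eq:intro}
\end{equation}
Here $d$ is a maximum of finitely many linear functions that vanish at $w^{\ast}$, such as the total variation distance from $w^{\ast}$, and $\cF$ is a finite set of bounded continuous functions. None of $\cF$, $c$ and $C$ depends on $a$ or $T$. The bound holds for any number of temperatures. It covers INS, PT at every positive swap rate and, when the single temperature targets are linearly independent, PINS with handoffs at Poisson times. For PT and PINS we keep $a$ away from finitely many positive levels. The state space need not be finite or compact. The single temperature dynamics are assumed to be reversible, to have a spectral gap and to satisfy regularity conditions that allow both jump processes and Langevin diffusions. The initial law is assumed to have a square integrable density.

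Our second result, Theorem \ref{thm:sharp} and its corollary, shows that neither power of $a$ in \eqref{eq:intro} can be improved. It also locates the point at which the diagnostic becomes informative. A departure of size $a$ is already rare when $a\gg T^{-1/2}$. Nevertheless, as long as $a\ll T^{-1/4}$, conditioning on such a departure of a linear function of $\rho_{T}$ does not change the central limit theorem for any bounded observable. A bias appears when $a$ is of order $T^{-1/4}$, and beyond that it dominates.

We take from \cite{DDN} the idea of examining states in which all particles coincide. The argument there uses that the running cost of a control problem is neutral at such states, which is not true for PT. Moreover, for a diffusion these states form a null set. The new ingredient is a strict comparison between the algorithm and its swap mechanism with all particles frozen at one point. We combine this with the classical ground state representation (see, e.g., \cite{FS}) to construct observables that the conditioning biases in a known direction. The general principle that a conditioned process is governed by a principal eigenfunction is well known \cite{CT}. Our constants depend on the model, and the observables involve all coordinates, so that we make no claim about the low temperature marginal alone.

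Section \ref{sec:model} defines the algorithms and states the assumptions. Section \ref{sec:LD} collects large and moderate deviation estimates. These are obtained by standard methods and are proved in the appendix. The comparison with the frozen mechanism is made in Section \ref{sec:frozen}. Section \ref{sec:main} proves \eqref{eq:intro}, and Section \ref{sec:sharp} treats its optimality.

\section{Swapping algorithms for reversible Markov processes}
\label{sec:model}

Let $\cS$ be a Polish space and $K\geq2$. For each $k=1,\dots,K$ we are given a probability measure $\mu_{k}$ on $\cS$ and a Markov process that is reversible with respect to $\mu_{k}$, with self-adjoint generator $\cL_{k}$ on $L^{2}(\mu_{k})$. The target is $\mu\doteq\mu_{1}\times\dots\times\mu_{K}$. The integral of $f$ with respect to $\nu$ is written $\nu(f)$ or $\langle f,\nu\rangle$. The letters $c$ and $C$ denote positive constants that may change from line to line.

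For a stationary reversible process $X$, the Dirichlet form is
\begin{equation}
\lim_{t\downarrow0}\frac{1}{2t}E\left[  \big(\phi(X(t))-\phi(X(0))\big)^{2}\right]  , \label{eq:approx}
\end{equation}
and its domain consists of the square integrable $\phi$ for which this monotone limit is finite \cite[Section 1.3]{FOT}. The process has a spectral gap if the form dominates a positive multiple of the variance.

\subsection{The three algorithms}

A permutation $\sigma\in\Sigma_{K}$ assigns the dynamics $\cL_{\sigma(i)}$ to particle $i$. Let $\cL^{\sigma}$ and $\cE^{\sigma}$ be the generator and Dirichlet form of $K$ independent particles under this assignment, and write $\cL^{0}$ for $\cL^{\sigma}$ when $\sigma$ is the identity. For $\by\in\cS^{K}$ the vector $\by^{\sigma}\doteq(y_{\sigma^{-1}(1)},\dots,y_{\sigma^{-1}(K)})$ lists the positions by temperature. With $m_{k}\doteq d\mu_{k}/d\mu_{1}$, which is assumed to exist and be positive, set
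\[
\mu^{\sigma}\doteq\mu_{\sigma(1)}\times\dots\times\mu_{\sigma(K)},\qquad
\bar{\mu}\doteq\frac{1}{K!}\sum_{\sigma}\mu^{\sigma},\qquad
\rho_{\sigma}(\by)\doteq\frac{\prod_{i}m_{\sigma(i)}(y_{i})}{\sum_{\sigma'}\prod_{i}m_{\sigma'(i)}(y_{i})}.
\]
Then $\rho(\by)\in\mathcal{P}(\Sigma_{K})$ and $\rho_{\sigma}\,d\bar{\mu}=d\mu^{\sigma}/K!$. In particular $\int\rho\,d\bar{\mu}=w^{\ast}$, the uniform distribution on $\Sigma_{K}$.

Each algorithm uses subgroups $H_{1},\dots,H_{r}$ of $\Sigma_{K}$, within which swapping is instantaneous. Write $[\sigma]_{j}\doteq(j,H_{j}\sigma)$, and let $\cZ$ be the finite set of all such pairs. Draw $j$ and $\sigma$ independently and uniformly, draw $\by$ from $\mu^{\sigma}$, and put $z=[\sigma]_{j}$. We denote the law of $(\by,z)$ by $\pi$. The conditional law of $\sigma$ given $(\by,z)$ is denoted by $p_{\sigma}(\by,z)$. It is $\rho(\by)$ restricted to the coset in $z$ and normalized.

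The algorithm is a process $\xi=(\mathbf{Y},Z)$ on $\cS^{K}\times\cZ$. While $Z=z$ the positions move with generator $\sum_{\sigma}p_{\sigma}(\by,z)\cL^{\sigma}$. The jumps of $Z$ are listed next. In each case we also define a quadratic form $\cD_{w}(v)$, for $w\in\mathcal{P}(\Sigma_{K})$ and $v\in\mathbb{R}^{\cZ}$.

\begin{description}
\item[INS.] Here $r=1$ and $H_{1}=\Sigma_{K}$. The set $\cZ$ is a single point and $\cD_{w}\doteq0$.

\item[PT.] Here $r=1$ and $H_{1}$ is trivial, so $\cZ=\Sigma_{K}$. Each transposition $\omega$ has a swap rate $\alpha_{\omega}\geq0$, and those with positive rate generate $\Sigma_{K}$. The process $Z$ jumps from $\sigma$ to $\omega\sigma$ at rate $\alpha_{\omega}\min\{1,\rho_{\omega\sigma}(\by)/\rho_{\sigma}(\by)\}$, and
\[
\cD_{w}(v)\doteq\frac{1}{2}\sum_{\sigma,\omega}\alpha_{\omega}(w_{\sigma}\wedge w_{\omega\sigma})\,(v(\sigma)-v(\omega\sigma))^{2}.
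\]

\item[PINS.] Here $r\geq2$ and the $H_{j}$ together generate $\Sigma_{K}$. For each $j'$, at rate $\alpha>0$, one draws $\sigma$ from $p(\by,z)$ and moves $Z$ to $[\sigma]_{j'}$. This is the handoff step of \cite{DLPD,DPFLD}, carried out at Poisson times, and
\[
\cD_{w}(v)\doteq\frac{\alpha}{2r}\sum_{\sigma}w_{\sigma}\sum_{j,j'}(v([\sigma]_{j})-v([\sigma]_{j'}))^{2}.
\]
\end{description}

To be precise, $\xi$ is taken to be a measurable Markov process, reversible with respect to $\pi$, with Dirichlet form
\begin{equation}
\cE(\phi)\doteq\frac{1}{rK!}\sum_{j,\sigma}\cE^{\sigma}\big(\phi(\cdot,[\sigma]_{j})\big)+\int\cD_{\rho(\by)}(\phi_{\by})\,\bar{\mu}(d\by),\qquad\phi_{\by}\doteq\phi(\by,\cdot). \label{eq:form}
\end{equation}
The domain is the set of $\phi\in L^{2}(\pi)$ for which this is finite, and the generator is denoted by $\cL$. For jump processes with bounded rates, \eqref{eq:form} follows from the description above by detailed balance. For the Langevin diffusions mentioned below the form is regular, and the process is provided by \cite[Chapter 7]{FOT}. In other cases its existence is part of the hypothesis. The following is assumed throughout the paper.

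\begin{condition}
\label{cond}
\begin{enumerate}
\item[(a)] The $\mu_{k}$ are distinct, and the $m_{k}$ are continuous and positive. For PINS, the $\mu_{k}$ are linearly independent.
\item[(b)] Each $\cL_{k}$ has a spectral gap.
\item[(c)] Let $\mathcal{C}$ be the set of continuous $\zeta:\cS\rightarrow[0,1]$ that belong to the domain of every $\cL_{k}$, with $\cL_{k}\zeta$ bounded and continuous. For each open $U\subset\cS$ there are $\zeta_{n}\in\mathcal{C}$ with $\zeta_{n}\leq1_{U}$ and $\zeta_{n}\rightarrow1_{U}$ pointwise.
\item[(d)] The law of $\xi(0)$ has a density $\psi_{0}\in L^{2}(\pi)$ with respect to $\pi$.
\end{enumerate}
\end{condition}

Parts (b)--(d) are automatic for irreducible chains on a finite set, which is the setting of \cite{DDN}. Part (c) holds for every bounded jump kernel that preserves $C_{b}(\cS)$. It also holds for $\cL_{k}=\tau_{k}\Delta-\nabla V\cdot\nabla$ on $\mathbb{R}^{n}$ with $V$ smooth, by taking $\zeta_{n}$ smooth with compact support. Gibbs measures at distinct temperatures are linearly independent as soon as the continuous potential takes $K$ values on their support, because a nontrivial combination of $K$ real exponentials has at most $K-1$ real zeros.

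\subsection{Particle-temperature associations}

The approximation of $\mu$ and the empirical measure of the assignments are
\[
\eta_{T}\doteq\frac{1}{T}\int_{0}^{T}\sum_{\sigma}p_{\sigma}(\xi(t))\,\delta_{\mathbf{Y}(t)^{\sigma}}\,dt,\qquad
\rho_{T}^{\sigma}\doteq\frac{1}{T}\int_{0}^{T}p_{\sigma}(\xi(t))\,dt.
\]
For PT and INS these agree with the definitions in \cite{DDN}. The letter $\ell$ always denotes a vector in $\mathbb{R}^{\Sigma_{K}}$ whose entries sum to zero. Given $\ell$ and a bounded measurable $f$ on $\cS^{K}$, put
\[
h\doteq\sum_{\sigma}\ell_{\sigma}p_{\sigma},\qquad
\hat{f}(\by,z)\doteq\sum_{\sigma}p_{\sigma}(\by,z)f(\by^{\sigma}),\qquad
h_{f}\doteq\hat{f}-\mu(f).
\]
Then $\pi(h)=\pi(h_{f})=0$, and $\langle\ell,\rho_{T}\rangle$ and $\langle f,\eta_{T}-\mu\rangle$ are the time averages of $h$ and $h_{f}$ along $\xi$. If $f$ is symmetric then $\hat{f}(\by,z)=f(\by)$. Let
\[
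a_{\ell}\doteq\operatorname*{ess\,sup}_{\pi}h\geq0.
\]
Almost surely $\langle\ell,\rho_{T}\rangle\leq a_{\ell}$, and $a_{\ell}=0$ only if $h=0$ almost everywhere. For PT one has $a_{\ell}=\max_{\sigma}\ell_{\sigma}$.

For $\omega\in\Sigma_{K}$ the map $R_{\omega}(\by,[\sigma]_{j})\doteq((y_{\omega(1)},\dots,y_{\omega(K)}),[\sigma\omega]_{j})$ renumbers the particles. This symmetry is also used in \cite{DPFLD,DM}. It preserves $\pi$ and $\cE$, and $p_{\sigma\omega}\circ R_{\omega}=p_{\sigma}$. Therefore
\begin{equation}
h_{f}\circ R_{\omega}=h_{f}\ \text{ for all }\omega,\qquad\sum_{\omega}h\circ R_{\omega}=0. \label{eq:sym}
\end{equation}

Finally, for $v\in\mathbb{R}^{\cZ}$ let $\bar{v}(\sigma)\doteq r^{-1}\sum_{j}v([\sigma]_{j})$, and define
\[
N_{w}(v)\doteq\sum_{\sigma}w_{\sigma}\bar{v}(\sigma),\qquad B_{w}(v)\doteq\sum_{\sigma}w_{\sigma}\ell_{\sigma}\bar{v}(\sigma).
\]
The construction of $\pi$ gives
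\begin{equation}
\pi(\phi)=\int N_{\rho(\by)}(\phi_{\by})\,\bar{\mu}(d\by),\qquad\pi(h\phi)=\int B_{\rho(\by)}(\phi_{\by})\,\bar{\mu}(d\by). \label{eq:fiber}
\end{equation}
We will use three facts that can be read off from the definitions of $\cD_{w}$. The form is concave in $w$, with Lipschitz coefficients. It satisfies $\cD_{w}(v)\leq CN_{w}(v^{2})$, so the second term of \eqref{eq:form} is a bounded form on $L^{2}(\pi)$. When all $w_{\sigma}$ are positive it is the form of a connected graph on $\cZ$, and so vanishes only on constants.

\section{Large and moderate deviation properties}
\label{sec:LD}

The results of this section are proved in the appendix.

\begin{lemma}
\label{lem:gap}
There is $\gamma>0$ such that $\cE(\phi)\geq\gamma\operatorname{Var}_{\pi}(\phi)$ for all $\phi\in L^{2}(\pi)$.
\end{lemma}

For a bounded real function $W$, the top of the spectrum of $\cL+W$ is
\[
\Lambda[W]\doteq\sup\{\pi(W\phi^{2})-\cE(\phi):\pi(\phi^{2})=1\}.
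\]
As in \cite{Wu}, the Feynman--Kac formula and the spectral theorem give
\begin{equation}
E\exp\int_{0}^{T}W(\xi(t))\,dt=\pi\big(\psi_{0}\,e^{T(\cL+W)}1\big)\leq\Vert\psi_{0}\Vert_{2}\,e^{T\Lambda[W]}. \label{eq:FK}
\end{equation}
In this section and the next we fix $\ell$ with $a_{\ell}>0$. Write $\Lambda(\lambda)\doteq\Lambda[\lambda h]$ and
\[
I(a)\doteq\inf\{\cE(\phi):\pi(\phi^{2})=1,\ \pi(h\phi^{2})>a\},\qquad a<a_{\ell}.
\]

\begin{proposition}
\label{prop:LD}
Let $0<a_{0}\leq a_{1}<a_{\ell}$.
\begin{enumerate}
\item[(i)] There are $0<\lambda_{0}\leq\lambda_{1}<\infty$ such that for each $a\in[a_{0},a_{1}]$ some $\lambda\in[\lambda_{0},\lambda_{1}]$ satisfies $\lambda a-\Lambda(\lambda)\geq I(a)$.
\item[(ii)] For each $\delta>0$ there is $T_{0}$ such that $P(\langle\ell,\rho_{T}\rangle\geq a)\geq e^{-T(I(a)+\delta)}$ for all $T\geq T_{0}$ and $a\in[a_{0},a_{1}]$.
\end{enumerate}
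\end{proposition}

For small $a$ more precision is needed. Let $\cR$ be the inverse of $-\cL$ on the functions of mean zero, which is bounded by Lemma \ref{lem:gap}. Define $g\doteq\cR h$, $g_{f}\doteq\cR h_{f}$ and
\begin{equation}
\theta\doteq\pi(hg),\qquad\theta_{f}\doteq\pi(h_{f}g_{f}),\qquad
\kappa_{f}\doteq\frac{\pi(h_{f}g^{2})+2\pi(g_{f}hg)}{4\theta^{2}}. \label{eq:kappa}
\end{equation}
Here $\theta=\sup_{\phi}\{2\pi(h\phi)-\cE(\phi)\}$, and $\theta>0$ because $h\neq0$.

\begin{lemma}
\label{lem:pert}
Let $f$ be bounded and measurable. On a neighborhood of the origin in $\mathbb{C}^{2}$ there is a holomorphic function
\[
\Lambda(\lambda,t)=\theta\lambda^{2}+\theta_{f}t^{2}+O(|\lambda|^{3}+|t|^{3}),
\]
equal to $\Lambda[\lambda h+th_{f}]$ for real arguments, such that
\[
A_{T}(\lambda,t)\doteq e^{-T\Lambda(\lambda,t)}E\exp\big(\lambda T\langle\ell,\rho_{T}\rangle+tT\langle f,\eta_{T}-\mu\rangle\big)
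\]
is bounded there uniformly in $T$. For small real $\lambda$ the supremum defining $\Lambda(\lambda)$ is attained at a function $\phi_{\lambda}$, with $\phi_{\lambda}=1+\lambda g+O(\lambda^{2})$ in $L^{2}(\pi)$ and
\[
\partial_{t}\Lambda(\lambda,0)=\pi(h_{f}\phi_{\lambda}^{2})=4\theta^{2}\kappa_{f}\lambda^{2}+O(|\lambda|^{3}).
\]
\end{lemma}

\begin{proposition}
\label{prop:MD}
Let $f$ be bounded and measurable. There is $a_{0}>0$ such that, uniformly over $0<a\leq a_{0}$, $a^{2}T\geq1/a_{0}$ and real $t$ with $|t|\leq a$,
\[
\log E\left[  e^{tT\langle f,\eta_{T}-\mu\rangle}\,\big|\,\langle\ell,\rho_{T}\rangle\geq a\right]
=T\left[  \kappa_{f}a^{2}t+\theta_{f}t^{2}+O(a^{3}|t|+at^{2})\right]  +O\Big(a+\frac{1}{a^{2}T}\Big).
\]
\end{proposition}

Thus to leading order the conditioning shifts the average of $f$ by $\kappa_{f}a^{2}$. Nothing so far rules out that this shift, or its analogue for large $a$, is zero for every $f$. The next section supplies the tools to exclude this.

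\section{A variational problem arising from the swap mechanism}
\label{sec:frozen}

\subsection{Comparison with frozen particles}

When all particles occupy the same point, $\rho(\by)=w^{\ast}$. Use the subscript $\ast$ for $w=w^{\ast}$. If the particles are frozen at such a point and only $Z$ moves, the analogues of $\Lambda(\lambda)$ and $\theta$ are
\[
\Lambda_{\ast}(\lambda)\doteq\max\{\lambda B_{\ast}(v^{2})-\cD_{\ast}(v):N_{\ast}(v^{2})=1\},\qquad
\theta_{\ast}\doteq\max_{v}\{2B_{\ast}(v)-\cD_{\ast}(v)\}.
\]
By the Perron--Frobenius theorem the first maximum is attained at a strictly positive $v$. The second is attained because $B_{\ast}(1)=0$ and $\cD_{\ast}$ vanishes only on constants. The next lemma says that an imbalance of the assignments is strictly harder to maintain in the frozen system. For PT the reason is that in the frozen system every swap is accepted.

\begin{lemma}
\label{lem:strict}
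We have $\theta>\theta_{\ast}$, and $\Lambda(\lambda)>\Lambda_{\ast}(\lambda)$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
Let $v$ be a maximizer in one of the two frozen problems, chosen positive in the case of $\Lambda_{\ast}(\lambda)$. Regard $v$ as a function of $(\by,z)$. Since $\int\rho\,d\bar{\mu}=w^{\ast}$, \eqref{eq:fiber} gives
\[
\pi(v^{2})=N_{\ast}(v^{2}),\qquad\pi(hv)=B_{\ast}(v),\qquad\pi(hv^{2})=B_{\ast}(v^{2}),
\]
while Jensen's inequality gives
\begin{equation}
\cE(v)=\int\cD_{\rho(\by)}(v)\,\bar{\mu}(d\by)\leq\cD_{\ast}(v). \label{eq:jensen}
\end{equation}
Hence $\theta\geq\theta_{\ast}$ and $\Lambda(\lambda)\geq\Lambda_{\ast}(\lambda)$. We prove strictness for each algorithm separately.

For INS, $\theta_{\ast}=\Lambda_{\ast}(\lambda)=0$. We know that $\theta>0$. For $\phi=1+sg$ we have $\lambda\pi(h\phi^{2})-\cE(\phi)=2s\lambda\theta+O(s^{2})$, and so $\Lambda(\lambda)>0$.

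For PT, the maximizer $v$ is not constant. Otherwise the first order conditions would give $\ell_{\sigma}=0$ for all $\sigma$, or $\lambda\ell_{\sigma}=\Lambda_{\ast}(\lambda)$ for all $\sigma$, and in either case $\ell=0$. Thus $v(\sigma)\neq v(\omega\sigma)$ for some $\sigma$ and some $\omega$ with $\alpha_{\omega}>0$. Since the $\mu_{k}$ are distinct, $\mu^{\sigma}\neq\mu^{\omega\sigma}$, and hence $\int\rho_{\sigma}\wedge\rho_{\omega\sigma}\,d\bar{\mu}<1/K!$. So \eqref{eq:jensen} is strict.

For PINS, suppose that $\theta=\theta_{\ast}$ or that $\Lambda(\lambda)=\Lambda_{\ast}(\lambda)$. Then $v$ is also a maximizer in the full problem, so for all $\psi$ in the domain of $\cE$
\[
\cE(v,\psi)=\pi(h\psi)\qquad\text{or}\qquad\cE(v,\psi)=\pi\big((\lambda h-\Lambda(\lambda))v\psi\big),
\]
respectively. Take $\psi=\prod_{i}\zeta_{i}(y_{i})$ with $\zeta_{i}\in\mathcal{C}$. As $v$ depends only on $z$ and $\psi$ only on $\by$, both parts of $\cE(v,\psi)$ vanish. By Condition \ref{cond}(c) such products determine finite signed measures, and therefore
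\[
\sum_{\sigma}\ell_{\sigma}\mu^{\sigma}=0\qquad\text{or}\qquad\sum_{\sigma}(\lambda\ell_{\sigma}-\Lambda(\lambda))\,\bar{v}(\sigma)\,\mu^{\sigma}=0.
\]
The $\mu^{\sigma}$ are distinct tensor products of linearly independent measures, so they are linearly independent. In the second case $\bar{v}>0$. In both cases $\ell$ is constant and hence zero, a contradiction.
\end{proof}

\subsection{A ground state inequality}

Define
\[
Q_{w}^{\lambda}(v)\doteq\cD_{w}(v)+\Lambda(\lambda)N_{w}(v^{2})-\lambda B_{w}(v^{2}),\qquad
\mathcal{Q}^{\lambda}(\phi)\doteq\cE(\phi)+\pi\big((\Lambda(\lambda)-\lambda h)\phi^{2}\big).
\]
By the definitions of $\Lambda$ and $\Lambda_{\ast}$,
\begin{equation}
\mathcal{Q}^{\lambda}(\phi)\geq0,\qquad Q_{\ast}^{\lambda}(v)\geq(\Lambda(\lambda)-\Lambda_{\ast}(\lambda))N_{\ast}(v^{2}). \label{eq:Qpos}
\end{equation}
The second bound suggests that the cost of an imbalance can be reduced by removing mass from the region where $\rho(\by)$ is close to $w^{\ast}$. The following inequality bounds the price of doing so by the average of an observable.

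\begin{proposition}
\label{prop:ground}
Let $u:\cS^{K}\rightarrow[0,1]$ be symmetric and in the domain of $\cL^{0}$, with $\cL^{0}u$ bounded. Then for all $\lambda$ and all $\phi$ in the domain of $\cE$,
\[
\mathcal{Q}^{\lambda}(\phi)\geq\pi\big(\widehat{u\cL^{0}u}\;\phi^{2}\big)+\int(1-u(\by)^{2})\,Q_{\rho(\by)}^{\lambda}(\phi_{\by})\,\bar{\mu}(d\by).
\]
\end{proposition}

\begin{proof}
For real numbers $u,u',\psi,\psi'$,
\[
(u\psi-u'\psi')^{2}=uu'(\psi-\psi')^{2}+(u-u')(u\psi^{2}-u'\psi'^{2}).
\]
Let $\psi$ be in the domain of $\cE^{\sigma}$. Apply the identity to the values of $u$ and $\psi$ at times $0$ and $t$ along the stationary process with generator $\cL^{\sigma}$, take expectations and divide by $2t$. In the first term on the right $uu'\leq1$. By reversibility the second term contributes
\[
\int u\psi^{2}\,\frac{u-e^{t\cL^{\sigma}}u}{t}\,d\mu^{\sigma}.
\]
The quotient is bounded by $\Vert\cL^{\sigma}u\Vert_{\infty}$ and tends to $-\cL^{\sigma}u$ in measure. Hence \eqref{eq:approx} gives
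\[
\cE^{\sigma}(u\psi)\leq\cE^{\sigma}(\psi)-\int(u\cL^{\sigma}u)\,\psi^{2}\,d\mu^{\sigma}.
\]
Since $u$ is symmetric, $(u\cL^{\sigma}u)(\by)=(u\cL^{0}u)(\by^{\sigma})$. Take $\psi=\phi(\cdot,[\sigma]_{j})$ and average over $j$ and $\sigma$. If $\cE'$ denotes the first term in \eqref{eq:form}, the result is
\[
\cE'(u\phi)\leq\cE'(\phi)-\pi\big(\widehat{u\cL^{0}u}\;\phi^{2}\big).
\]
By \eqref{eq:fiber}, $\mathcal{Q}^{\lambda}(\phi)=\cE'(\phi)+\int Q_{\rho(\by)}^{\lambda}(\phi_{\by})\,d\bar{\mu}$. As $u$ does not depend on $z$,
\begin{align*}
0\leq\mathcal{Q}^{\lambda}(u\phi)&=\cE'(u\phi)+\int u^{2}Q_{\rho(\by)}^{\lambda}(\phi_{\by})\,d\bar{\mu}\\
&\leq\mathcal{Q}^{\lambda}(\phi)-\pi\big(\widehat{u\cL^{0}u}\;\phi^{2}\big)-\int(1-u^{2})Q_{\rho(\by)}^{\lambda}(\phi_{\by})\,d\bar{\mu}.\qedhere
\end{align*}
\end{proof}

We call $\chi(\by)=\prod_{i}\zeta(y_{i})$, with $\zeta\in\mathcal{C}$, a \emph{cutoff}. For a cutoff $\chi$ the function $\cL^{0}\chi$ is bounded and continuous, and the proposition applies to $u=1-s\chi$ for $s\in[0,1]$. For open $U$, the indicator of $U^{K}$ is a pointwise limit of cutoffs that vanish off $U^{K}$. The following sets take the place of the diagonal.

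\begin{lemma}
\label{lem:sets}
There are $c,C>0$ such that for each $\epsilon\in(0,1)$ some open $U\subset\cS$ satisfies
\[
|\rho(\by)-w^{\ast}|\leq C\epsilon\ \text{ for }\by\in U^{K},\qquad\bar{\mu}(U^{K})=\mu(U^{K})\geq c\epsilon^{K^{2}}.
\]
\end{lemma}

\begin{proof}
Consider the continuous map $(\log m_{1},\dots,\log m_{K}):\cS\rightarrow\mathbb{R}^{K}$. Fix a bounded cube whose preimage has $\mu_{1}$-measure at least $1/2$. Cover it by at most $C\epsilon^{-K}$ open cubes of side $\epsilon$, each of which meets it. One of these has a preimage $U$ with $\mu_{1}(U)\geq c\epsilon^{K}$. On $U$ the $m_{k}$ are bounded below independently of $\epsilon$, so $\prod_{k}\mu_{k}(U)\geq c\epsilon^{K^{2}}$. On $U^{K}$ all ratios $\rho_{\sigma}/\rho_{\sigma'}$ are at most $e^{K\epsilon}$.
\end{proof}

\section{A quantitative diagnostic for the empirical measure}
\label{sec:main}

Let $\cG$ be a finite set of vectors $\ell$, each with entries summing to zero, and put
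\[
d(w)\doteq\max_{\ell\in\cG}\langle\ell,w\rangle.
\]
One example is the total variation distance from $w^{\ast}$. Another is $\max_{k}|\sum_{\sigma:\sigma(1)=k}w_{\sigma}-1/K|$, which requires only the temperature occupancies of one particle, as recorded in \cite{DPFLD}. When $K=2$, any norm of $w-w^{\ast}$ is of this form. For a finite set $\cF$ of functions write $\Vert\nu\Vert_{\cF}\doteq\max_{f\in\cF}|\langle f,\nu\rangle|$.

\begin{theorem}
\label{thm:main}
Assume Condition \ref{cond} and fix $\delta\in(0,1)$. There are a finite set $\cF\subset C_{b}(\cS^{K})$ and constants $c,C>0$ such that
\begin{equation}
P\left(  \Vert\eta_{T}-\mu\Vert_{\cF}\leq ca^{2},\ d(\rho_{T})\geq a\right)  \leq Ce^{-ca^{4}T}\,P\left(  d(\rho_{T})\geq a\right)  \label{eq:main}
\end{equation}
for all $T>0$ and the following values of $a$: for INS, all $a>0$; for PT and PINS, all $a>0$ outside the intervals $((1-\delta)a_{\ell},a_{\ell}]$, $\ell\in\cG$.
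\end{theorem}

For INS with $K=2$ and $\cS$ finite, fixing $a$ and letting $T\rightarrow\infty$ gives \eqref{eq:DDN} whenever the conditioning is defined. When the conditioning set is fixed it need not be polyhedral.

\begin{corollary}
\label{cor:sets}
Let $A\subset\mathcal{P}(\Sigma_{K})$ be closed. Suppose that $A$ is the union of a possibly infinite family of sets $\{w:\langle\ell,w\rangle\geq a\}$, where $a>0$ and, for PT and PINS, $a\neq a_{\ell}$. Then there are a weak neighborhood $\mathcal{N}$ of $\mu$ and $c,C>0$ such that for all $T>0$
\[
P(\eta_{T}\in\mathcal{N},\ \rho_{T}\in A)\leq Ce^{-cT}P(\rho_{T}\in A).
\]
\end{corollary}

By the separation theorem, for INS this applies to the complement of any open ball about $w^{\ast}$, in any norm and for any $K$. For PT the same is true if the closed ball lies in the relative interior of $\mathcal{P}(\Sigma_{K})$.

The proofs rest on three lemmas, which deal with small, intermediate and extreme values of $a$. In each of them $\ell$ is fixed and $a_{\ell}>0$.

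\begin{lemma}
\label{lem:small}
There is a cutoff $\chi$ such that $f=\cL^{0}\chi$ has $\kappa_{f}>0$.
\end{lemma}

\begin{proof}
Let $\chi$ be any cutoff and $f=\cL^{0}\chi$. Then $\mu(f)=0$, so $h_{f}=\hat{f}$. Apply Proposition \ref{prop:ground} with $u=1-s\chi$ and $\phi=\phi_{\lambda}$, for which $\mathcal{Q}^{\lambda}(\phi_{\lambda})=0$. Dividing by $s$ and letting $s\downarrow0$ gives
\[
\pi(h_{f}\phi_{\lambda}^{2})\geq2\int\chi\,\cD_{\rho(\by)}((\phi_{\lambda})_{\by})\,d\bar{\mu}+2\pi\big(\chi(\Lambda(\lambda)-\lambda h)\phi_{\lambda}^{2}\big).
\]
Expand both sides in $\lambda$ using Lemma \ref{lem:pert}. The first term on the right is a bounded quadratic form that vanishes on constants, and $\pi(\chi h)=0$ by \eqref{eq:sym}. So there are no terms of order below two, and comparing the coefficients of $\lambda^{2}$ gives
\begin{equation}
4\theta^{2}\kappa_{f}\geq2\int\chi G\,d\bar{\mu},\qquad G(\by)\doteq\theta+\cD_{\rho(\by)}(g_{\by})-2B_{\rho(\by)}(g_{\by}). \label{eq:G}
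\end{equation}
The function $G$ is $\bar{\mu}$-integrable. By dominated convergence it is enough to find an open $U$ with $\int_{U^{K}}G\,d\bar{\mu}>0$.

Take $U$ from Lemma \ref{lem:sets}, and write $|g_{\by}|=\max_{z}|g(\by,z)|$. The definition of $\theta_{\ast}$ and the Lipschitz dependence of $\cD_{w}$ and $B_{w}$ on $w$ show that
\[
G(\by)\geq\theta-\theta_{\ast}-C\epsilon(1+|g_{\by}|^{2}),\qquad\by\in U^{K}.
\]
The function $g$ may be unbounded, but it has all moments. Indeed $g=\int_{0}^{\infty}e^{t\cL}h\,dt$, and for $q\geq2$ Lemma \ref{lem:gap} gives
\[
\Vert e^{t\cL}h\Vert_{q}^{q}\leq\Vert h\Vert_{\infty}^{q-2}\Vert e^{t\cL}h\Vert_{2}^{2}\leq\Vert h\Vert_{\infty}^{q}e^{-2\gamma t}.
\]
Let $n=2K^{2}$. For small $\epsilon$ every $\rho_{\sigma}$ is at least $1/(2K!)$ on $U^{K}$, so by \eqref{eq:fiber} $\int_{U^{K}}|g_{\by}|^{2n}d\bar{\mu}\leq C\pi(g^{2n})$. By Jensen's inequality and Lemma \ref{lem:sets},
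\[
\frac{1}{\bar{\mu}(U^{K})}\int_{U^{K}}|g_{\by}|^{2}\,d\bar{\mu}\leq\left(  \frac{C\pi(g^{2n})}{\bar{\mu}(U^{K})}\right)  ^{1/n}\leq C\epsilon^{-1/2}.
\]
The average of $G$ over $U^{K}$ is therefore at least $\theta-\theta_{\ast}-C\epsilon^{1/2}$. By Lemma \ref{lem:strict} this is positive for small $\epsilon$.
\end{proof}

\begin{lemma}
\label{lem:middle}
Let $0<a_{0}\leq a_{1}<a_{\ell}$. There are $F\in C_{b}(\cS^{K})$, $c>0$ and $T_{0}$ such that for all $a\in[a_{0},a_{1}]$ and $T\geq T_{0}$,
\[
P\left(  \langle F,\eta_{T}-\mu\rangle\geq-c,\ \langle\ell,\rho_{T}\rangle\geq a-c\right)  \leq e^{-cT}P\left(  \langle\ell,\rho_{T}\rangle\geq a\right)  .
\]
\end{lemma}

\begin{proof}
Take $\lambda_{0},\lambda_{1}$ from Proposition \ref{prop:LD}. The functions $\Lambda$ and $\Lambda_{\ast}$ are Lipschitz, so by Lemma \ref{lem:strict} the minimum $\Delta$ of $\Lambda-\Lambda_{\ast}$ over $[\lambda_{0},\lambda_{1}]$ is positive. By \eqref{eq:Qpos} and compactness, there is a neighborhood of $w^{\ast}$ on which
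\[
Q_{w}^{\lambda}(v)\geq\frac{\Delta}{2}N_{w}(v^{2})\qquad\text{for all }v\in\mathbb{R}^{\cZ},\ \lambda\in[\lambda_{0},\lambda_{1}].
\]
By Lemma \ref{lem:sets} there is a cutoff $\chi$ with $\mu(\chi)>0$ such that $\rho(\by)$ lies in this neighborhood whenever $\chi(\by)>0$. Put $u=1-s\chi$ and
\[
F\doteq u\cL^{0}u+\frac{\Delta}{2}(1-u^{2}).
\]
Since $\mu(\cL^{0}\chi)=0$, we have $\mu(F)=s\Delta\mu(\chi)+O(s^{2})$. Fix $s\in(0,1)$ with $\mu(F)>0$. Proposition \ref{prop:ground} and \eqref{eq:fiber} give $\mathcal{Q}^{\lambda}(\phi)\geq\pi(\hat{F}\phi^{2})$ for all $\phi$, that is,
\[
\Lambda[\lambda h+\hat{F}]\leq\Lambda(\lambda),\qquad\lambda\in[\lambda_{0},\lambda_{1}].
\]

Let $c=\mu(F)/(4+\lambda_{1})$, and for given $a$ choose $\lambda$ as in Proposition \ref{prop:LD}(i). By Chebyshev's inequality and \eqref{eq:FK}, the left side of the claimed inequality is at most
\[
\Vert\psi_{0}\Vert_{2}\exp\big(-T[\lambda(a-c)+\mu(F)-c-\Lambda(\lambda)]\big)\leq\Vert\psi_{0}\Vert_{2}\,e^{-T(I(a)+3c)}.
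\]
Now apply Proposition \ref{prop:LD}(ii) with $\delta=c$, and enlarge $T_{0}$ so that $\Vert\psi_{0}\Vert_{2}\leq e^{cT_{0}}$.
\end{proof}

\begin{lemma}
\label{lem:edge}
For INS there is a cutoff $\chi$ with $\mu(\chi)>0$ such that, almost surely, $\langle\chi,\eta_{T}\rangle\geq\mu(\chi)/2$ implies $\langle\ell,\rho_{T}\rangle\leq(1-\mu(\chi)/4)a_{\ell}$.
\end{lemma}

\begin{proof}
For INS, $h=\langle\ell,\rho(\by)-w^{\ast}\rangle$. By Lemma \ref{lem:sets} there is a cutoff with $\mu(\chi)>0$ such that $h\leq a_{\ell}/2$ wherever $\chi>0$. Then $h\leq a_{\ell}(1-\chi/2)$ almost everywhere. Take the time average of this inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The event $\{d(\rho_{T})\geq a\}$ is the union of the finitely many events $\{\langle\ell,\rho_{T}\rangle\geq a\}$. Hence it suffices to treat a single $\ell$, and then take the union of the sets $\cF$, the least $c$ and the sum of the constants $C$. The event for $\ell$ is null when $a>a_{\ell}$, so we may assume $0<a\leq a_{\ell}$.

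Take $f$ from Lemma \ref{lem:small} and let $s=\kappa_{f}/(4\theta_{f}+4)$. Use Chebyshev's inequality and Proposition \ref{prop:MD} with $t=-sa^{2}$. If $a_{0}$ is small enough, then for $a\leq a_{0}$ and $a^{2}T\geq1/a_{0}$,
\begin{align*}
P\left(  \langle f,\eta_{T}-\mu\rangle\leq\tfrac{1}{2}\kappa_{f}a^{2}\,\big|\,\langle\ell,\rho_{T}\rangle\geq a\right)
&\leq C\exp\left(  a^{4}T\left[  -\tfrac{1}{2}s\kappa_{f}+\theta_{f}s^{2}+O(a)\right]  \right)\\
&\leq Ce^{-s\kappa_{f}a^{4}T/8}.
\end{align*}
If $a\leq a_{0}$ and $a^{2}T<1/a_{0}$, then $a^{4}T\leq a_{0}$ and \eqref{eq:main} holds once $C\geq e^{ca_{0}}$. This settles the range $a\leq a_{0}$.

Let $a_{1}=(1-\delta)a_{\ell}$ for PT and PINS. For INS let $a_{1}=(1-\mu(\chi)/4)a_{\ell}$, with $\chi$ from Lemma \ref{lem:edge}. We may assume $a_{0}\leq a_{1}$. Since $a$ is bounded, Lemma \ref{lem:middle} gives \eqref{eq:main} for $a\in[a_{0},a_{1}]$ and $T\geq T_{0}$, provided $F\in\cF$ and $c$ is small. Enlarging $C$ covers $T<T_{0}$. Thus $\cF=\{f,F\}$ serves for PT and PINS.

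For INS we add $\chi$ to $\cF$ and require $ca_{\ell}^{2}\leq\mu(\chi)/2$. By Lemma \ref{lem:edge} the left side of \eqref{eq:main} is then zero for $a\in(a_{1},a_{\ell}]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sets}]
For each pair $(\ell,a)$ in the family there are $c>0$ and a weak neighborhood $\mathcal{N}$ of $\mu$ such that, for large $T$,
\[
P(\eta_{T}\in\mathcal{N},\ \langle\ell,\rho_{T}\rangle>a-c)\leq e^{-cT}P(\rho_{T}\in A).
\]
This follows from Lemma \ref{lem:middle} if $a<a_{\ell}$ and from Lemma \ref{lem:edge} if $a=a_{\ell}$. If $a>a_{\ell}$ the left side is zero for small $c$. Finitely many of the open sets $\{w:\langle\ell,w\rangle>a-c\}$ cover the compact set $A$. Intersect the corresponding neighborhoods, add the bounds, and enlarge $C$ to cover the remaining values of $T$.
\end{proof}

\section{Optimality and the threshold $T^{-1/4}$}
\label{sec:sharp}

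In this section limits are taken along any sequence of pairs $(a,T)$ with $a>0$, $a\rightarrow0$ and $a^{2}T\rightarrow\infty$. The last requirement makes a departure of size $a$ rare. Without conditioning, $\sqrt{T}\langle f,\eta_{T}-\mu\rangle$ converges in distribution to the normal law $N(0,2\theta_{f})$, as one sees from Lemma \ref{lem:pert} with $\lambda=0$.

\begin{theorem}
\label{thm:sharp}
Assume Condition \ref{cond} and $a_{\ell}>0$, and let $f,f_{1},\dots,f_{n}$ be bounded and measurable. The following hold conditionally on $\langle\ell,\rho_{T}\rangle\geq a$.
\begin{enumerate}
\item[(i)] If $a^{2}\sqrt{T}\rightarrow b\in[0,\infty)$, then $\sqrt{T}\langle f,\eta_{T}-\mu\rangle$ converges in distribution to $N(b\kappa_{f},2\theta_{f})$.
\item[(ii)] If $a^{2}\sqrt{T}\rightarrow\infty$, then the vector $a^{-2}(\langle f_{i},\eta_{T}-\mu\rangle)_{i\leq n}$ satisfies a large deviation principle with speed $a^{4}T$ and good rate function
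\[
J(x)\doteq\sup_{s\in\mathbb{R}^{n}}\{s\cdot x-\kappa_{s\cdot f}-\theta_{s\cdot f}\},\qquad s\cdot f\doteq\sum_{i}s_{i}f_{i}.
\]
The function $J$ vanishes only at $(\kappa_{f_{i}})_{i\leq n}$, and $J(0)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), fix a real $s$ and take $t=s/\sqrt{T}$ in Proposition \ref{prop:MD}. This is eventually allowed because $a^{2}T\rightarrow\infty$. The logarithm of the conditional moment generating function tends to $b\kappa_{f}s+\theta_{f}s^{2}$, which proves (i).

For (ii), apply the same proposition to $s\cdot f$ with $t=a^{2}$. After division by $a^{4}T$ the limit is $\kappa_{s\cdot f}+\theta_{s\cdot f}$. By \eqref{eq:kappa} the first term is linear in $s$ and the second is a nonnegative quadratic form. The limit is thus finite and differentiable everywhere. In this situation the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives the large deviation principle, with the Legendre transform of the limit as good rate function. That transform vanishes only at the gradient of the limit at the origin, which is $(\kappa_{f_{i}})_{i\leq n}$. If $\theta_{s\cdot f}=0$ then $h_{s\cdot f}=0$, and so $\kappa_{s\cdot f}=0$. The linear term therefore vanishes on the kernel of the quadratic form, and $J(0)<\infty$.
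\end{proof}

\begin{corollary}
\label{cor:sharp}
Suppose that $a_{\ell}>0$ for some $\ell\in\cG$, and let $\cF$ be any finite set of bounded measurable functions. There is $M<\infty$ such that, whenever $a^{4}T\rightarrow\infty$ and $\epsilon>0$,
\begin{gather*}
P\left(  \Vert\eta_{T}-\mu\Vert_{\cF}\leq Ma^{2}\,\big|\,d(\rho_{T})\geq a\right)  \rightarrow1,\\
\liminf\frac{1}{a^{4}T}\log P\left(  \Vert\eta_{T}-\mu\Vert_{\cF}\leq\epsilon a^{2}\,\big|\,d(\rho_{T})\geq a\right)  \geq-M.
\end{gather*}
If instead $a^{4}T$ stays bounded, then $\sqrt{T}\Vert\eta_{T}-\mu\Vert_{\cF}$ is tight conditionally on $d(\rho_{T})\geq a$.
\end{corollary}

\begin{proof}
Discard those $\ell$ with $a_{\ell}=0$, and let $E_{\ell}=\{\langle\ell,\rho_{T}\rangle\geq a\}$. For any event $E$,
\[
\frac{1}{|\cG|}\min_{\ell}P(E\,|\,E_{\ell})\leq P(E\,|\,d(\rho_{T})\geq a)\leq\sum_{\ell}P(E\,|\,E_{\ell}).
\]
The lower bound is obtained by keeping only the most probable $E_{\ell}$. For each $\ell$ apply Theorem \ref{thm:sharp}(ii) to the functions in $\cF$, and take $M$ larger than all the resulting values of $|\kappa_{f}|$ and $J(0)$. This gives the first two claims. The last follows from Theorem \ref{thm:sharp}(i) along subsequences.
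\end{proof}

The first two claims show that in \eqref{eq:main} neither $a^{2}$ nor $a^{4}$ can be replaced by a function of larger order as $a\rightarrow0$, whatever the choice of $\cF$. Now take $\cF$ as in Theorem \ref{thm:main}. That theorem and the last claim show that, conditionally on $d(\rho_{T})\geq a$, the normalized error $\sqrt{T}\Vert\eta_{T}-\mu\Vert_{\cF}$ tends to infinity in probability if and only if $aT^{1/4}\rightarrow\infty$.

\appendix

\section{Ancillary results}

The proof of Proposition \ref{prop:LD}(ii) uses the change of measure of Donsker and Varadhan; see \cite{FT} for symmetric processes. Lemma \ref{lem:pert} is an instance of Nagaev's spectral method \cite{Nag}. Proposition \ref{prop:MD} combines Cram\'er's tilting with a Berry--Esseen bound, in the manner of \cite{Hwang}.

\begin{proof}[Proof of Lemma \ref{lem:gap}]
If the claim fails, there are $\phi_{n}$ with $\pi(\phi_{n})=0$, $\pi(\phi_{n}^{2})=1$ and $\cE(\phi_{n})\rightarrow0$. A product of processes with spectral gaps has a spectral gap. Hence, along a subsequence, $\phi_{n}(\cdot,[\sigma]_{j})$ converges in $L^{2}(\mu^{\sigma})$ to a constant for every $j$ and $\sigma$. The measures $\mu^{\sigma}$ are equivalent, so this constant depends only on $[\sigma]_{j}$. Thus $\phi_{n}$ converges in $L^{2}(\pi)$ to a function $v$ of $z$ alone. The second term of \eqref{eq:form} is a bounded form, so $\int\cD_{\rho(\by)}(v)\,d\bar{\mu}=0$ and $v$ is constant. This contradicts $\pi(v)=0$ and $\pi(v^{2})=1$.
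\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:LD}]
Since the domain of $\cE$ is dense, $I$ is finite on $(-\infty,a_{\ell})$. It is nondecreasing and vanishes on $(-\infty,0)$. By \eqref{eq:approx} and the triangle inequality in $\mathbb{R}^{2}$,
\[
\cE\big(\sqrt{s\phi^{2}+(1-s)\psi^{2}}\big)\leq s\cE(\phi)+(1-s)\cE(\psi),\qquad s\in[0,1].
\]
Hence $I$ is convex and continuous, and $I(0)=0$. If $\pi(\phi^{2})=1$ then
\[
\pi(h\phi^{2})=\pi\big(h(\phi^{2}-\pi(\phi)^{2})\big)\leq2\Vert h\Vert_{\infty}\operatorname{Var}_{\pi}(\phi)^{1/2},
\]
so $I(a_{0})>0$ by Lemma \ref{lem:gap}.

For (i), let $\lambda$ be the right derivative of $I$ at $a$. It lies between $\lambda_{0}=I(a_{0})/a_{0}$ and the right derivative $\lambda_{1}$ at $a_{1}$. For normalized $\phi$ and $b<\pi(h\phi^{2})$,
\[
\cE(\phi)\geq I(b)\geq I(a)+\lambda(b-a).
\]
Letting $b\uparrow\pi(h\phi^{2})$ and optimizing over $\phi$ gives $\Lambda(\lambda)\leq\lambda a-I(a)$.

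For (ii), note that the probability is monotone in $a$ and $I$ is uniformly continuous on $[a_{0},a_{1}]$. By using a finite grid it is therefore enough to treat one value of $a$. Choose a normalized $\phi$ with $\pi(h\phi^{2})>a$ and $\cE(\phi)<I(a)+\delta/2$. The functions
\[
\phi_{n}\doteq n(n-\cL)^{-1}\big((|\phi|\wedge n)+1/n\big)
\]
tend to $|\phi|$ in $L^{2}(\pi)$ and satisfy $\cE(\phi_{n})\leq\cE(\phi)$. Moreover $\phi_{n}$, $1/\phi_{n}$ and $\cL\phi_{n}$ are bounded. After normalizing we may thus assume that $\phi$ is positive and has these boundedness properties.

Put $W=-\cL\phi/\phi$. Since $(\cL+W)\phi=0$, the multiplicative functional
\[
M_{T}\doteq\frac{\phi(\xi(T))}{\phi(\xi(0))}\exp\int_{0}^{T}W(\xi(t))\,dt
\]
has conditional mean one given $\xi(0)$. Under $M_{T}\,dP$ the process is Markov on $[0,T]$, with a transition function that is reversible for $\phi^{2}\pi$ and does not depend on $T$. Its transition kernels are equivalent to those of $\xi$, so it has the same invariant sets and is ergodic. The initial law is absolutely continuous with respect to $\phi^{2}\pi$. By the ergodic theorem the time averages of $h$ and $W$ converge in probability, under the new measure, to $\pi(h\phi^{2})$ and $\pi(W\phi^{2})=\cE(\phi)$. So for large $T$ the event
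\[
\{\langle\ell,\rho_{T}\rangle\geq a,\ M_{T}\leq e^{T(I(a)+\delta/2)}\}
\]
has probability at least $1/2$ under the new measure. Its probability under $P$ is then at least $\frac{1}{2}e^{-T(I(a)+\delta/2)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pert}]
Let $W=\lambda h+th_{f}$. By Lemma \ref{lem:gap}, zero is a simple isolated eigenvalue of $\cL$. Under a small bounded perturbation such an eigenvalue remains simple and isolated, and it depends holomorphically on the perturbation, as does its spectral projection \cite[Chapter VII]{Kato}. Call these $\Lambda(\lambda,t)$ and $P_{W}$. For small real arguments the eigenvalue is the top of the spectrum.

The norm of $e^{\cL+W}(1-P_{W})$ is continuous in $(\lambda,t)$ and at most $e^{-\gamma}$ at the origin. On a small neighborhood it is at most $e^{-\gamma/2}$, and also $|\Lambda(\lambda,t)|\leq\gamma/2$. There
\[
e^{T(\cL+W)}=e^{T\Lambda(\lambda,t)}P_{W}+O(e^{-\gamma T/2}).
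\]
The equality in \eqref{eq:FK} holds for complex $W$, so $A_{T}$ is uniformly bounded.

Normalize the eigenfunction $\psi$ by $\pi(\psi)=1$. The eigenvalue equation gives $\Lambda=\pi(W\psi)$ and $\psi=1+\cR((W-\Lambda)\psi)$. Since $\pi(W)=0$, iteration shows that up to terms of third order
\[
\Lambda=\pi(W\cR W),\qquad\psi=1+\cR W+\cR\big(W\cR W-\pi(W\cR W)\big).
\]
The operator $\cR$ commutes with the renumberings, so $g_{f}$ is invariant under them. By \eqref{eq:sym}, $\pi(h_{f}g)=\pi(hg_{f})=0$. This removes the mixed term and gives the expansion of $\Lambda$.

For $t=0$ and real $\lambda$ let $\phi_{\lambda}=\psi/\Vert\psi\Vert_{2}$. Then $\Vert\psi\Vert_{2}=1+O(\lambda^{2})$, so $\phi_{\lambda}=1+\lambda g+O(\lambda^{2})$ and
\[
\pi(h_{f}\phi_{\lambda}^{2})=\lambda^{2}\big[\pi(h_{f}g^{2})+2\pi\big(h_{f}\cR(hg-\theta)\big)\big]+O(|\lambda|^{3})=4\theta^{2}\kappa_{f}\lambda^{2}+O(|\lambda|^{3}).
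\]
Differentiating the eigenvalue equation in $t$ and pairing with $\phi_{\lambda}$ gives $\partial_{t}\Lambda(\lambda,0)=\pi(h_{f}\phi_{\lambda}^{2})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:MD}]
By the implicit function theorem, the equation $\partial_{\lambda}\Lambda(\lambda,t)=a$ has a real analytic solution $\lambda(a,t)=a/(2\theta)+O(a^{2}+t^{2})$ near the origin. Put
\[
\Psi(a,t)\doteq\Lambda(\lambda(a,t),t)-a\lambda(a,t).
\]
Then $\partial_{t}\Psi(a,t)=\partial_{t}\Lambda(\lambda(a,t),t)$. Lemma \ref{lem:pert} gives $\partial_{t}\Psi(a,0)=\kappa_{f}a^{2}+O(a^{3})$ and $\partial_{t}^{2}\Psi(0,0)=2\theta_{f}$. So for $|t|\leq a$,
\begin{equation}
\Psi(a,t)-\Psi(a,0)=\kappa_{f}a^{2}t+\theta_{f}t^{2}+O(a^{3}|t|+at^{2}). \label{eq:Psi}
\end{equation}

Fix a small $a>0$ and $|t|\leq a$. Write $\lambda=\lambda(a,t)$ and $\varsigma=\partial_{\lambda}^{2}\Lambda(\lambda,t)$, so that $\lambda=(1+O(a))a/(2\theta)$ and $\varsigma=2\theta+O(a)$. Let $\tilde{P}$ have density proportional to $\exp(\lambda T\langle\ell,\rho_{T}\rangle+tT\langle f,\eta_{T}-\mu\rangle)$ with respect to $P$, and let $X=T(\langle\ell,\rho_{T}\rangle-a)$. Then
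\begin{equation}
E\big[e^{tT\langle f,\eta_{T}-\mu\rangle};X\geq0\big]=A_{T}(\lambda,t)\,e^{T\Psi(a,t)}\,\tilde{E}\big[e^{-\lambda X};X\geq0\big]. \label{eq:tilt}
\end{equation}

The functions $A_{T}$ are holomorphic and uniformly bounded, and $A_{T}(0,0)=1$. By Cauchy's estimates they are uniformly Lipschitz near the origin. Hence $A_{T}(\lambda,t)=1+O(a)$, and for real $s$ with $|s|\leq s_{0}$, where $s_{0}$ is a small constant,
\begin{align*}
\tilde{E}e^{isX}&=\frac{A_{T}(\lambda+is,t)}{A_{T}(\lambda,t)}\,e^{T[\Lambda(\lambda+is,t)-\Lambda(\lambda,t)-isa]}\\
&=(1+O(|s|))\,e^{-T\varsigma s^{2}/2+O(T|s|^{3})}.
\end{align*}
After decreasing $s_{0}$ this gives
\[
\big|\tilde{E}e^{isX}-e^{-T\varsigma s^{2}/2}\big|\leq C(|s|+T|s|^{3})e^{-T\varsigma s^{2}/4},\qquad|s|\leq s_{0}.
\]
Let $X'$ have law $N(0,\varsigma T)$. Esseen's smoothing inequality \cite[Section XVI.3]{Feller} bounds the uniform distance between the distribution functions of $X$ under $\tilde{P}$ and of $X'$ by
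\[
C\int_{-s_{0}}^{s_{0}}\big|\tilde{E}e^{isX}-e^{-T\varsigma s^{2}/2}\big|\frac{ds}{|s|}+\frac{C}{s_{0}\sqrt{\varsigma T}}=O(T^{-1/2}).
\]
Since $\tilde{E}[e^{-\lambda X};X\geq0]=\int_{0}^{\infty}\lambda e^{-\lambda x}\tilde{P}(0\leq X\leq x)\,dx$, replacing $X$ by $X'$ changes this expectation by $O(T^{-1/2})$. Let $c_{0}$ be the value of the standard normal density at zero. Using $1-x\leq e^{-x}\leq1$ for $x\geq0$ in the Gaussian integral, we obtain
\begin{align*}
\tilde{E}\big[e^{-\lambda X};X\geq0\big]&=\frac{c_{0}}{\lambda\sqrt{\varsigma T}}\Big(1+O\Big(\frac{1}{\lambda^{2}T}\Big)\Big)+O(T^{-1/2})\\
&=\frac{c_{0}\sqrt{2\theta}}{a\sqrt{T}}\Big(1+O\Big(a+\frac{1}{a^{2}T}\Big)\Big).
\end{align*}
The leading factor does not depend on $t$. For small $a_{0}$ the relative error is less than $1/2$, and in particular $P(X\geq0)>0$. Divide \eqref{eq:tilt} by the same identity at $t=0$, take logarithms and use \eqref{eq:Psi}.
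\end{proof}

\end{document}
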